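# A Model-Free Observer for Saturated Permanent Magnet Synchronous Motors: Under Excitation, Position Is Determined Exactly up to a Function of Torque

Claude

*Autonomous unpublished manuscript*

**Abstract.** Position observers with convergence guarantees for permanent magnet synchronous motors rely on a magnetic model, which saturation makes uncertain. In this paper we determine what can be estimated without one. The motor is assumed to have a lossless, rotationally symmetric magnetic circuit with positive incremental inductance, and to operate below pull-out. Its resistance, flux–current map and rotor motion are unknown. We prove that sufficiently exciting voltages and currents with bounded integrals determine the resistance, the flux and the torque. In the region visited, they determine the position *up to an additive function of the torque*. If the rotor motion is unrestricted, no experiment removes this function. Under the same conditions, an observer that uses no motor parameter attains this limit for all initial estimates and all gains. The observer is infinite-dimensional in general, and finite-dimensional and exponentially convergent for a dense class of polynomial motors. Finally, let the rotor acceleration be bounded by $a$ and the second derivative of the torque $\tau$ by $B$. Then one test wave reduces the asymptotic position error to $a|\tau|/B$, and for small $a/B$ no observer can guarantee less.

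## 1. Introduction

Sensorless control requires the rotor position of a motor to be reconstructed from its stator voltages and currents. For surface-mount permanent magnet synchronous motors (PMSMs) there is by now a mature theory. It includes the gradient observer of [1], its global version [2], and designs that tolerate an unknown magnet flux [3,4] or resistance [5].

Interior PMSMs (IPMSMs) are harder, because their inductance depends on the position. Ortega, Yi, Vukosavić, Nam and Choi [6] combined a regression for the active flux [7] with a gradient search. They reported global exponential convergence for known parameters, small saliency and small gains. The restriction on the adaptation gain is addressed in [8]. Another global design is given in [9], and a locally convergent adaptive one in [10].

These designs start from a magnetic model. In a real machine the model is altered by saturation, which is known to cause load-dependent position errors [11]. The usual remedies are to use a saturation model [12,13] and to identify it with fast pulses at standstill [14]. Recent schemes try to dispense with parameters. The one in [15] treats linear non-salient motors with zero $d$-axis current. The one in [16] compensates several parameter errors of the IPMSM, but needs high-frequency injection to find $L_q$. This leaves a basic question:

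*How much of the rotor position is contained in the terminal signals, and how much is supplied by the assumed model?*

We answer it for lossless, rotationally symmetric motors below pull-out (Assumption 1), with unknown resistance and an arbitrary unknown saturation law.

1. A motor can be modified so that its terminal signals are unchanged while its position is shifted by a function of the torque. For sufficiently exciting signals with bounded integrals, this is the *only* ambiguity in the region visited (Proposition 1). It does not affect the resistance, the magnet flux or the no-load value of $L_d$. It does change $L_q$, the parameter on which the active flux is built.
2. Under such conditions, everything else is recovered by a globally convergent observer that knows no motor parameter. For polynomial motors of known degree the observer is finite-dimensional and converges exponentially (Proposition 2).
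3. If the rotor acceleration and the second derivative of the torque are bounded, and the ratio of the bounds is small, we find the exact worst-case size of the remaining ambiguity (Proposition 3).

The excitation conditions hold at any constant nonzero speed with four arbitrarily small and slow current ripples. As far as we know, these are the first characterization of position observability, and the first convergent observer, for an unknown nonlinear magnetic model.

Several ingredients are borrowed. The energy-based model follows [13]. Lemma 1 is magnetic reciprocity [17] written in flux–torque coordinates, and the resulting ambiguity is the familiar freedom in choosing the angle conjugate to an action [18]. Writing the flux as known integrals plus a constant follows [3]. Learning a set through the functions that vanish on it comes from [19], and reading symmetries from its tangent spaces is the idea of [20].

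Section 2 introduces the model, and Section 3 derives the regression equations. The three main results are proved in Section 4. Section 5 treats the excitation conditions, Section 6 revisits the motor simulated in [6], and Section 7 concludes.

**Nomenclature**

| Symbol | Meaning |
|---|---|
| $v,i,\lambda\in\mathbb R^2$ | Stator voltage, current and flux in the stationary frame |
| $\theta$, $\omega=\dot\theta$ | Electrical rotor position and speed |
| $R$ | Stator resistance |
| $J$, $c(\theta)$ | Rotation by $\pi/2$, and $\mathrm{col}(\cos\theta,\sin\theta)$ |
| $u,\varphi$ | Log-magnitude and angle of the flux, $\lambda=e^uc(\varphi)$ |
| $\delta=\varphi-\theta$ | Load angle |
| $\tau=i^\top J\lambda$ | Torque, up to a constant factor |
| $s=(u,\tau)$ | Operating point |
| $\tilde{(\cdot)}=\hat{(\cdot)}-(\cdot)$ | Estimation error (modulo $2\pi$ for angles) |

A signal $w$ is persistently exciting (PE) if $\int_t^{t+T}ww^\top\ge\mu I$ for some $T,\mu>0$ and all $t\ge0$.

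## 2. Difference Between Known and Unknown Magnetics

A lossless magnetic circuit without spatial harmonics has an energy of the form $H(\lambda,\theta)=h(e^{-J\theta}\lambda)$. The electrical dynamics is

$$
\dot\lambda=v-Ri,\qquad i=\nabla_\lambda H(\lambda,\theta). \tag{1}
$$

The IPMSM of [6] corresponds to

$$
h(\lambda_d,\lambda_q)=\frac{(\lambda_d-\psi_m)^2}{2L_d}+\frac{\lambda_q^2}{2L_q}. \tag{2}
$$

Its position is the angle of the active flux $\lambda-L_qi$. With saturation, the constant $L_q$ in this formula becomes a function of two variables. In this paper both $R$ and $h$ are unknown.

Put $\bar h(u,\delta):=h(e^uc(\delta))$. With subscripts denoting partial derivatives, the chain rule gives

$$
\bar h_u=\lambda^\top i,\qquad \bar h_\delta=\tau,\qquad i=e^{-2u}\big(\bar h_u\,\lambda+\tau J\lambda\big). \tag{3}
$$

Let $D=[u_1,u_2]\times[-\tau_M,\tau_M]$ be the range of operating points.

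**Assumption 1.** On an open set of pairs $(u,\delta)$ with $|\delta|<\pi$, the energy is smooth, $\nabla^2h>0$ and $\bar h_{\delta\delta}>0$. The map $(u,\delta)\mapsto(u,\tau)$ is a diffeomorphism of this set onto an open rectangle $D^+\supset D$, and $\delta=0$ when $\tau=0$.

The first inequality says that the incremental inductance is positive. The second says that torque increases with load angle, so the motor is below pull-out. The last condition identifies the $d$-axis with the axis of zero torque. The size of the saliency and the form of the saturation are otherwise free.

A *motor* is a pair $(R,h)$ satisfying Assumption 1. A *trajectory* is a solution of (1) on $[0,\infty)$ with $\lambda,\theta$ locally Lipschitz and $s(t)\in D$. Its *record* is the pair $(v,i)$. As in [6], no mechanical equation is imposed, which amounts to allowing an arbitrary unknown load. Section 4.3 restricts the rotor motion.

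By Assumption 1, there are unknown smooth functions on $D^+$ such that

$$
\lambda^\top i=P(u,\tau),\qquad \varphi-\theta=\delta(u,\tau). \tag{4}
$$

The first relation involves only electrical variables. The second is the one needed to compute the position.

## 3. Linear Regression Equations of the Saturated Motor

The existence of an energy links the two functions in (4).

**Lemma 1.** On $D^+$ we have

$$
g:=\frac{\partial\delta}{\partial u}=-\frac{\partial P}{\partial\tau}. \tag{5}
$$

Moreover, in the orthonormal basis $(\lambda,J\lambda)/|\lambda|$,

$$
e^{2u}\,\nabla_\lambda^2H=\begin{bmatrix}P_u-P&-\tau\\-\tau&P\end{bmatrix}+\frac1{\delta_\tau}\begin{bmatrix}g^2&-g\\-g&1\end{bmatrix}. \tag{6}
$$

**Proof.** Regard $K:=\bar h-\tau\delta$ as a function of $(u,\tau)$. By (3),

$$
dK=P\,du-\delta\,d\tau. \tag{7}
$$

Equality of the mixed derivatives of $K$ gives (5).

The entries $(1,1)$, $(1,2)$ and $(2,2)$ of the left side of (6) are $\bar h_{uu}-\bar h_u$, $\bar h_{u\delta}-\bar h_\delta$ and $\bar h_{\delta\delta}+\bar h_u$. Differentiating the identities $\bar h_\delta(u,\delta(u,\tau))=\tau$ and $\bar h_u(u,\delta(u,\tau))=P(u,\tau)$ gives

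$$
\bar h_{\delta\delta}=1/\delta_\tau,\qquad \bar h_{u\delta}=-g/\delta_\tau,\qquad \bar h_{uu}=P_u+g^2/\delta_\tau .
$$

This proves (6). $\square$

Since the flux is not measured, we introduce the integrators

$$
\dot m=v,\qquad \dot q=i,
$$

with arbitrary initial conditions, and the measurable signal $z:=\mathrm{col}(m,q,i)\in\mathbb R^6$. Then

$$
\lambda=m-Rq+\eta \tag{8}
$$

for an unknown constant $\eta\in\mathbb R^2$.

**Assumption 2.** The signal $q$ is bounded.

This excludes a sustained direct current. Since $\lambda$ and $i$ are bounded on trajectories, it implies that $z$ is bounded.

For $\lambda\ne0$ and $(\ln|\lambda|,i^\top J\lambda)\in D^+$, define

$$
F(\lambda,i):=\lambda^\top i-P(\ln|\lambda|,i^\top J\lambda),\qquad \bar F(z):=F(m-Rq+\eta,i).
$$

The signal $z$ evolves in the unknown set $S:=\{\bar F=0\}$. Write $n=\mathrm{col}(n_m,n_q,n_i):=\nabla\bar F$. The next lemma shows that, given the direction of $n$, each of $R$, $\eta$ and $g$ satisfies a linear equation.

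**Lemma 2.** The set $S$ is a connected smooth hypersurface with global coordinates $(\theta,s,q)\in\mathbb S^1\times D^+\times\mathbb R^2$. On $S$ we have $n_m=e^{J\theta}w(s)$, with $w$ smooth and nowhere zero, and

$$
n_q+R\,n_m=0, \tag{9}
$$

$$
n_m^\top J(m+\eta)+n_q^\top Jq+n_i^\top Ji=0, \tag{10}
$$

$$
n_i=\lambda+g(s)J\lambda. \tag{11}
$$

**Proof.** Suppose $F(\lambda,i)=0$ and put $\theta=\varphi-\delta(s)$. By (3), the current of the motor at $(\lambda,\theta)$ is $i$. Together with (4) and (8), this gives the coordinates.

Equation (9) is the chain rule, and (11) follows from (5). In particular $n_i\neq0$. The function $F$ is invariant under a simultaneous rotation of $\lambda$ and $i$. This gives the form of $n_m$, and also $n_m^\top J\lambda+n_i^\top Ji=0$, which is (10) by (8) and (9).

Finally, differentiating $F(\lambda,\nabla_\lambda H(\lambda,\theta))=0$ with respect to $\lambda$ yields $n_m=-(\nabla_\lambda^2H)\,n_i\ne0$. $\square$

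## 4. Main Results

Under Assumption 2, let $Z\subset S$ be the compact set of limit points of $z(t)$ as $t\to\infty$. Let $D_\infty\subset D$ be the set of limit points of $s(t)$, which we call the *visited region*.

**Assumption 3.** (a) The set $Z$ is the closure of its interior relative to $S$. (b) The signal $n_m(z(t))$ is PE.

Part (a) says that the data fill a piece of $S$, however small. Section 5 gives sufficient conditions for both parts.

### 4.1 What the terminals determine

For a smooth function $f$ with $f(0)=0$, define the *twist* of a motor by $f$. It has the same resistance, and its load angle and energy are

$$
\delta^f:=\delta+f(\tau),\qquad \bar h^f(u,\delta^f):=K(u,\tau)-\int_0^\tau f+\tau\,\delta^f. \tag{12}
$$

**Proposition 1.** Consider a motor $(R,h)$. Primes on $R,\eta,\lambda,n,P,\delta$ refer to a second motor, whose operating rectangle may be different.

(i) Suppose that $\max_{|\tau|\le\tau_M}|f_\tau|$ is small enough, or that $-\delta_\tau<f_\tau\le0$ on $D$. Then the twist (12) is a motor. It reproduces every record of $(R,h)$, with the same flux and with the position

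$$
\theta^f(t)=\theta(t)-f(\tau(t)).
$$

(ii) Suppose that a second motor reproduces the record of one trajectory of $(R,h)$ satisfying Assumptions 2 and 3(a). Then $R'=R$, $\lambda'(t)\equiv\lambda(t)$, and $P'=P$ on $D_\infty$. On every nondegenerate rectangle in $D_\infty$ with sides parallel to the axes, $\delta'-\delta$ depends only on $\tau$.

(iii) A second motor reproduces all records of $(R,h)$ if and only if $R'=R$ and, on $D$, $P'=P$ and $\delta'=\delta+f(\tau)$ for some $f$.

**Proof.** (i) In both cases $\delta^f_\tau>0$ and $|\delta^f|<\pi$ on $D$. In the second case the latter bound follows from $0<\delta^f_\tau\le\delta_\tau$ and $\delta^f(u,0)=0$. These inequalities persist on a slightly larger rectangle. There $(u,\tau)\mapsto(u,\delta^f)$ is a diffeomorphism, so $\bar h^f$ is well defined. By (7),

$$
d\bar h^f=P\,du+\tau\,d\delta^f .
$$

Thus at $(u,\delta^f(u,\tau))$ the twist has torque $\tau$ and the same value of $P$.

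Its Hessian is (6) with $\delta_\tau$ replaced by $\delta_\tau+f_\tau$. In the first case this is a small perturbation. In the second it adds a positive semidefinite matrix. Hence the Hessian is positive definite on $D$ and nearby, and Assumption 1 holds.

Along a trajectory, $\varphi-\theta^f=\delta^f(u,\tau)$. By (3), the twist draws the current $i$ at $(\lambda,\theta^f)$, so (1) holds with the same $v$.

(ii) The second flux is $\lambda'=m-R'q+\eta'$ for a constant $\eta'$. The set $Z$ lies in the hypersurfaces of both motors. On its relative interior $U$, which is nonempty, their normals $n$ and $n'$ are therefore parallel.

Since $n_m\ne0$, equation (9) gives $R'=R$. Subtracting the two versions of (10) gives $n_m^\top J(\eta'-\eta)=0$ on $U$. Varying $\theta$ in $U$ at fixed $(s,q)$ rotates $n_m$, so $\eta'=\eta$.

The two motors now have the same flux and operating point at all times. By (4) and continuity, $P'=P$ on $D_\infty$. On a rectangle in $D_\infty$, equation (5) gives $\partial_u(\delta'-\delta)=0$.

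(iii) Sufficiency follows as in the last step of (i). For necessity, Proposition 4 below shows that each interior point of $D$ belongs to the visited region of a trajectory to which (ii) applies. Hence $R'=R$ and $P'=P$ on $D$, and (5) completes the proof. $\square$

**Remark 1.** At equal $(u,\tau)$ we have $\bar h^f-\bar h=\int_0^\tau\sigma f_\tau(\sigma)\,d\sigma$. This is the energy of a torsional spring with deflection $f(\tau)$. The terminals cannot tell a change of saturation law from such a spring placed between the magnets and the shaft.

**Remark 2.** Since $|i|^2=e^{-2u}(P^2+\tau^2)$, the flux level that minimizes the current at a given torque is determined by $P$. It is therefore unaffected by the ambiguity.

### 4.2 The observer

Let $\mathcal H$ be a Hilbert space of functions on $\mathbb R^6$, with a $C^1$ map $\Phi:\mathbb R^6\to\mathcal H$ such that $G(z)=\langle G,\Phi(z)\rangle$ for all $G\in\mathcal H$. We use two choices.

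- **Version A.** $\mathcal H$ is the Sobolev space $H^5(\mathbb R^6)$. Here $\Phi$ is $C^1$ by the Fourier representation, because $\int_{\mathbb R^6}|\xi|^2(1+|\xi|^2)^{-5}d\xi<\infty$.
- **Version B.** $\mathcal H$ is the space of polynomials of degree at most $2k$, with $k\geq1$, and $\Phi$ is the vector of monomials.

Let $\alpha,\gamma>0$ be tuning gains and put $\varepsilon(t):=e^{-2\alpha t}$. The first part of the observer learns the normal of $S$:

$$
\dot Q=-\alpha Q+\Phi(z)\Phi(z)^*,\quad Q(0)=0,\qquad \Pi=\varepsilon(\varepsilon I+Q)^{-1},\qquad N=d\Phi(z)^*\,\Pi\,d\Phi(z). \tag{13}
$$

Here $*$ denotes the adjoint and $d\Phi$ the derivative of $\Phi$. Split the $6\times6$ matrix $N$ into $2\times2$ blocks $N_{mm},N_{mq},\dots,N_{ii}$. The second part is a gradient search for (9) and (10), followed by an evaluation of (11):

$$
\begin{aligned}
\dot{\hat R}&=-\gamma\,\mathrm{tr}\big(\hat RN_{mm}+N_{mq}\big),\\
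\dot{\hat\eta}&=-\gamma J^\top\big[N_{mm}J(m+\hat\eta)+N_{mq}Jq+N_{mi}Ji\big],\\
\hat\lambda&=m-\hat Rq+\hat\eta,\qquad \hat s=(\hat u,\hat\tau)=\big(\ln(|\hat\lambda|+\varepsilon),\ i^\top J\hat\lambda\big),\\
\hat g&=\frac{\hat\lambda^\top N_{ii}J\hat\lambda}{\hat\lambda^\top N_{ii}\hat\lambda+\varepsilon}.
\end{aligned} \tag{14}
$$

The third part stores $\hat g$ as a function $\Gamma(p,t)$ of the operating point $p\in\mathbb R^2$. Version A uses a look-up table: $\Gamma(p,t):=\hat g(t_*)$, where $t_*$ is the largest minimizer of

$$
|\hat s(t')-p|+e^{-\alpha t'},\qquad t'\in[0,t]. \tag{15}
$$

Version B uses the vector $\Psi(u,\tau)$ of monomials of degree less than $k$ in $(e^{2u},\tau)$:

$$
\Gamma(p,t):=\Psi(p)^\top\hat b(t),\qquad \dot{\hat b}=\gamma\Psi(\hat s)\big(\hat g-\Psi(\hat s)^\top\hat b\big). \tag{16}
$$

Finally, choose a flux level $u_0\in[u_1,u_2]$ and any Lipschitz function $\delta_0$, for instance zero. The position estimate is

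$$
\hat\theta=\arg\hat\lambda-\delta_0(\hat\tau)-\int_{u_0}^{\hat u}\Gamma\big((\sigma,\hat\tau),t\big)\,d\sigma, \tag{17}
$$

with $\arg0:=0$. The differential equations form a cascade of affine equations, so their solutions exist for all time. In Version A, $t_*$ is upper semicontinuous in $p$, so the integrand in (17) is measurable and bounded.

For Version B we replace Assumption 3 with the following. Let $\mathcal I_S$ be the subspace of polynomials in $\mathcal H$ that vanish on $S$.

**Assumption 4.** (a) $P$ is a polynomial of degree at most $k$ in $(e^{2u},\tau)$. (b) There are $T,\mu>0$ such that $\int_t^{t+T}G(z(t'))^2dt'\ge\mu\|G\|^2$ for all $t\geq0$ and all $G\in\mathcal H$ orthogonal to $\mathcal I_S$.

Motors satisfying (a) for some $k$ approximate any motor on $D$, with any finite number of derivatives. Indeed, approximate $K$ by a polynomial $K^\circ$ in $(e^{2u},\tau)$ and subtract $\tau K^\circ_\tau(u,0)$. Then (7) defines a motor, since the inequalities of Assumption 1 are preserved by (6).

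**Proposition 2.** Consider a trajectory of a motor satisfying Assumption 2. Take any $\alpha,\gamma>0$ and any initial values of $m,q,\hat R,\hat\eta,\hat b$. Define

$$
f_0(\tau):=\delta(u_0,\tau)-\delta_0(\tau).
$$

(i) Under Assumption 3, Version A ensures that $\tilde R$, $\tilde\lambda$ and $\tilde\tau$ tend to zero. Let $\mathcal T$ be the set of times at which the segment from $(u_0,\tau(t))$ to $s(t)$ lies in $D_\infty$. Then

$$
\tilde\theta(t)-f_0(\tau(t))\to0\qquad\text{as }t\to\infty,\ t\in\mathcal T.
$$

(ii) Under Assumption 4, Version B ensures that $\tilde R$, $\tilde\lambda$, $\tilde\tau$ and $\tilde\theta-f_0(\tau)$ tend to zero exponentially, with no restriction on the times.

(iii) In case (ii), suppose that the observer receives a continuous signal $z_\nu$ with $|z_\nu-z|\le\nu$ in place of $z$, and uses $\varepsilon\equiv\nu$. For all small $\nu>0$, the four errors in (ii) are ultimately bounded by $C\nu$, with $C$ independent of $\nu$.

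Thus a single curve, the load angle at one flux level, is the only magnetic information needed for exact position estimation. By Proposition 1(i), the record does not determine this curve.

**Proof.** We use the following standard fact. If $w_0$ is continuous, bounded and PE, then $\dot x=-w_0w_0^\top x$ is uniformly exponentially stable [21, Theorem 2.5.1]. Add a perturbation of size at most $e(t)(1+|x|)$, with $e$ locally bounded. By variation of constants and Gronwall's lemma:

- $x\to0$ if $e\to0$;
- $x\to0$ exponentially if $e\to0$ exponentially;
- $\limsup|x|\le C\limsup e$ if $\limsup e$ is small.

Steps 1–4 prove (i). Let $Z_0\subset S$ be the closure of the whole trajectory $z(\cdot)$, which is compact.

*Step 1. Limit of $\Pi$.* We have $\Pi=(I+A)^{-1}$, where

$$
A(t)=e^{\alpha t}\int_0^te^{\alpha t'}\Phi(z(t'))\Phi(z(t'))^*dt'
$$

is nonnegative and nondecreasing. Hence $\Pi(t)$ decreases and converges strongly to a self-adjoint operator $\Pi_\infty$.

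Let $\mathcal I$ be the closed subspace of functions vanishing on $Z_0$. On $\mathcal I$ we have $A=0$, so $\Pi_\infty$ is the identity there. For any $G\in\mathcal H$, put $G_t:=\Pi(t)G$. From $G=G_t+AG_t$ we get $\langle G_t,AG_t\rangle\le\|G\|^2$. Therefore, for $t\ge t_1$,

$$
\int_0^{t_1}G_t(z(t'))^2dt'\le e^{-\alpha t}\|G\|^2 .
$$

Letting $t\to\infty$ shows that $\Pi_\infty G\in\mathcal I$. So $\Pi_\infty$ is the orthogonal projector onto $\mathcal I$.

*Step 2. Limit of $N$.* On $Z_0$ define the continuous functions

$$
N_\infty:=d\Phi^*\,\Pi_\infty\,d\Phi,\qquad \beta:=n^\top N_\infty n/|n|^4 .
$$

Multiply $\bar F$ by a smooth cutoff that equals one near $Z_0$ and has compact support in the domain of $\bar F$. This gives $G_0\in\mathcal I$ with $\nabla G_0=n$ on $Z_0$. Since $\Pi_\infty\ge G_0G_0^*/\|G_0\|^2$, we obtain $\beta\ge\|G_0\|^{-2}>0$.

Let $\xi$ be tangent to $S$ at a relative interior point of $Z$. Every $G\in\mathcal I$ vanishes on $S$ near that point, so $\langle G,d\Phi\,\xi\rangle=\nabla G^\top\xi=0$. Hence $N_\infty\xi=0$, and $N_\infty=\beta nn^\top$ at that point. By Assumption 3(a) and continuity, this identity holds on all of $Z$.

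Strong convergence of uniformly bounded operators is uniform on compact sets. Hence $N(t)-N_\infty(z(t))\to0$. Since $z(t)$ approaches $Z$, we conclude that

$$
N(t)=\beta nn^\top\big|_{z(t)}+E(t),\qquad E(t)\to0. \tag{18}
$$

*Step 3. Resistance and flux.* Substituting (18) in (14), and using (9), (10) and the boundedness of $z$, gives

$$
\begin{aligned}
\dot{\tilde R}&=-\gamma\beta|n_m|^2\tilde R+O(|E|)(1+|\tilde R|),\\
\dot{\tilde\eta}&=-\gamma\beta\,(J^\top n_m)(J^\top n_m)^\top\tilde\eta+O(|E|)(1+|\tilde\eta|).
\end{aligned}
$$

By Assumption 3(b) and the standard fact, $\tilde R$ and $\tilde\eta$ tend to zero. Since $q$ and $i$ are bounded, so do $\tilde\lambda$ and $\hat s-s$. By (11),

$$
\lambda^\top n_in_i^\top\lambda=|\lambda|^4,\qquad \lambda^\top n_in_i^\top J\lambda=g(s)|\lambda|^4 .
$$

As $\beta|\lambda|^4$ is bounded away from zero, $\hat g(t)-g(s(t))\to0$.

*Step 4. Position.* Let $\ell(p,t)$ be the minimum of (15). Each $p\in D_\infty$ is a limit point of $\hat s$, so $\ell(p,t)\to0$. Since $\ell$ is 1-Lipschitz in $p$, the convergence is uniform on $D_\infty$.

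For $t\in\mathcal T$, the integration segment in (17) lies within $|\hat s-s|$ of $D_\infty$. Hence $\ell\to0$ uniformly on that segment. This forces $t_*\to\infty$ and $\hat s(t_*)-p\to0$, uniformly in $p$. By Step 3 and the uniform continuity of $g$ near $D$, we get $\Gamma(p,t)-g(p)\to0$ uniformly on the segment.

By (5), the integral in (17) equals $\delta(u,\tau)-\delta(u_0,\tau)+o(1)$. Using $\theta=\varphi-\delta(u,\tau)$, we obtain

$$
\tilde\theta=\delta(u_0,\tau)-\delta_0(\hat\tau)+o(1), \tag{19}
$$

which proves (i).

*Step 5. Proof of (ii).* Now let $\Pi_\infty$ be the orthogonal projector onto $\mathcal I_S$. The matrix $Q$ vanishes on $\mathcal I_S$. For $t\ge T$ it is at least $\mu_1I$ on $\mathcal I_S^\perp$, where $\mu_1:=\mu e^{-\alpha T}$. Thus $\|\Pi-\Pi_\infty\|\le\varepsilon/\mu_1$.

The function $\bar F$ is itself a polynomial in $\mathcal I_S$ and serves as $G_0$. The tangency argument of Step 2 now applies at every point of $Z_0$. So (18) holds with $E=O(\varepsilon)$.

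For $\xi\ne0$, the polynomial $\xi^\top n_m$ belongs to $\mathcal H$, and by Lemma 2 it does not vanish identically on $S$. The same is true of $b^\top\Psi(s)$ for $b\ne0$, viewed as a polynomial in $z$. By Assumption 4(b) and finite dimensionality, $n_m$ and $\Psi(s)$ are PE. All errors in Step 3 therefore decay exponentially.

By (5), $g=\Psi^\top b$ for a constant vector $b$. Hence (16) gives

$$
\dot{\tilde b}=-\gamma\Psi(s)\Psi(s)^\top\tilde b+O\big(|\hat s-s|+|\hat g-g(s)|\big)(1+|\tilde b|).
$$

So $\tilde b\to0$ exponentially, and (19) holds at all times with an exponentially decaying remainder.

*Step 6. Proof of (iii).* Let $Q_\nu$ be generated by $z_\nu$. Uniformly in time, $\|Q_\nu-Q\|=O(\nu)$, and $\langle G,Q_\nu G\rangle=O(\nu^2)$ for unit vectors $G\in\mathcal I_S$.

Take $t\ge T$ and $\nu$ small. By the min–max principle, $Q_\nu$ has $\dim\mathcal I_S$ eigenvalues of size $O(\nu^2)$, and the others are at least $\mu_1/2$. Hence $\nu(\nu I+Q_\nu)^{-1}$ is within $O(\nu)$ of the spectral projector of the first group. By the resolvent formula on the circle of radius $\mu_1/4$ about zero, that projector is within $O(\nu)$ of $\Pi_\infty$.

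Thus (18) holds with $E=O(\nu)$. The remaining uses of $z_\nu$ and $\varepsilon$ in (14) and (16) add perturbations of the same order. The third part of the standard fact, applied as in Steps 3 and 5, completes the proof. $\square$

### 4.3 The exact benefit of rotor inertia

In Proposition 1 the twisted rotor follows every variation of the torque. A rotor with inertia cannot follow fast variations, and this can be used to calibrate $\delta_0$.

Call a rotor motion *$a$-admissible* if $\omega$ is Lipschitz with constant $a$. For $B>0$, put $T_p:=\sqrt{8\tau_M/B}$. The *test wave* on $[0,2T_p]$ is

$$
u\equiv u_0,\qquad \tau(t)=-\tau(t+T_p)=\tfrac B2\,t(T_p-t),\quad 0\le t\le T_p .
$$

It sweeps $[-\tau_M,\tau_M]$, and $\dot\tau$ is Lipschitz with constant $B$.

The *calibrated observer* stores $z$ on $[0,2T_p]$ and proceeds as follows at each later time $t$.

1. It recomputes the flux and the torque on the stored interval from (8), using $\hat R(t)$ and $\hat\eta(t)$.
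2. From a continuous argument of this flux, it subtracts the piecewise linear interpolant at $0,T_p,2T_p$.
3. It evaluates the difference at an instant $t'$ whose recomputed torque is closest to $\hat\tau(t)$, and uses the result in place of $\delta_0(\hat\tau)$ in (17).

If the recomputed flux vanishes somewhere, the value zero is used.

**Proposition 3.** (i) Under the hypotheses of Proposition 2(i) or 2(ii), suppose that the rotor motion is $a$-admissible and that the trajectory starts with the test wave. Then the calibrated observer satisfies

$$
|\tilde\theta(t)|\le\frac aB|\tau(t)|+o(1)\qquad\text{as }t\to\infty,
$$

with $t\in\mathcal T$ for Version A.

(ii) For every motor there is $\kappa_0>0$ with the following property. Let $a/B\le\kappa_0$, and take any constant-speed trajectory for which $\dot\tau$ is Lipschitz with constant $B$. Then there are two motors, with $a$-admissible rotor motions, that both produce its record. At each time, any estimate based on this record has an error of at least $a|\tau(t)|/B$ for one of them.

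(iii) Every motor has a trajectory that satisfies the conditions on the trajectory in both (i) and (ii), for Version A and with $\mathcal T$ unbounded. Its torque can be made to stay eventually as close as desired to any prescribed value in $(-\tau_M,\tau_M)$.

**Proof.** (i) Let $\mathcal L$ denote piecewise linear interpolation at the nodes $t_j=jT_p$, $j=0,1,2$. The torque vanishes at the nodes, so $\varphi=\theta$ there. On the test interval it follows that

$$
\varphi-\mathcal L\varphi=\delta(u_0,\tau)+(\theta-\mathcal L\theta).
$$

For $t'\in[t_j,t_{j+1}]$, the error bound for linear interpolation gives

$$
|(\theta-\mathcal L\theta)(t')|\le\frac a2(t'-t_j)(t_{j+1}-t')=\frac aB|\tau(t')| .
$$

The recomputed flux converges to the true flux uniformly on the test interval. The wave attains every torque in $[-\tau_M,\tau_M]$, so the selected instant satisfies $\tau(t')-\tau(t)\to0$. The value used in (17) is therefore within $a|\tau(t)|/B+o(1)$ of $\delta(u_0,\tau(t))$. Equation (19), whose derivation does not depend on that value, gives the claim.

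(ii) Choose $\kappa_0\le\pi/(2\tau_M)$ so small that Proposition 1(i) applies to $f_\pm(\tau)=\pm(a/B)\tau$. The two twists produce the given record with positions $\theta\mp(a/B)\tau$. Since $\dot\theta$ is constant, both motions are $a$-admissible. Their distance on the circle is $2a|\tau|/B$, and the triangle inequality gives the claim.

(iii) Keep the speed constant and nonzero. Apply the test wave and continue it periodically up to the next crest, where $\dot\tau=0$. Then pass slowly, inside $D$, to the regime **C1** of Proposition 4 below, centred at the prescribed torque and with $u$ at or near $u_0$. Slow ripples keep $|\ddot\tau|\le B$.

A finite initial interval does not affect Assumptions 2 and 3. If $u_0$ is interior to $[u_1,u_2]$, centre the ripples at $u_0$. The centre is interior to $D_\infty$, so $\mathcal T$ is unbounded. If $u_0$ is an endpoint, take the small current disc of **C1** internally tangent to the curve $u=u_0$ at the prescribed torque. The constant-torque line is transversal to that curve, so a segment of it, starting at $u_0$, lies in $D_\infty$. For a small disc this segment is a chord of $D_\infty$. The operating point visits both sides of the chord at arbitrarily large times, so it crosses the chord at arbitrarily large times, and these times belong to $\mathcal T$. $\square$

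For small $a/B$, the quantity $a|\tau|/B$ is thus the exact worst-case price of having no magnetic model. It tends to zero as the torque is allowed to vary faster, which quantifies the role of the fast test signals used in [14,16].

## 5. The Excitation Conditions

We now show that the excitation assumptions require no high-frequency injection. The proof uses only Sections 2 and 3.

**Proposition 4.** Consider any motor.

**C1.** Let $i_*$ be the rotor-frame current at an interior point $s_*$ of $D$. Let $\omega,\omega_1,\dots,\omega_4$ be rationally independent constants. For every sufficiently small $\rho>0$, the equations

$$
\theta=\omega t+\theta_0,\qquad i=e^{J\theta}\Big(i_*+\rho\sum_{j=1}^4c(\omega_jt)\Big)
$$

define a trajectory satisfying Assumptions 2 and 3. Its visited region corresponds to the disc of radius $4\rho$ about $i_*$. If $P$ is real analytic, Assumption 4(b) also holds, for every $k$.

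**C2.** Assumption 3(b) holds on every trajectory along which $v$ and $\omega$ are bounded and $\omega$ keeps one sign and is bounded away from zero.

**Proof.** *C1.* Since $\nabla^2h>0$, the rotor-frame current $i_{dq}:=e^{-J\theta}i$ is a local coordinate on $D$ near $s_*$. So $i$ and $\theta$ determine $\lambda$, and $v:=\dot\lambda+Ri$ gives a trajectory. Integrating $i$, we find a constant $q_0$ such that

$$
Je^{-J\theta}(q-q_0)=\frac{i_*}{\omega}+\rho\sum_{j=1}^4\frac{c(\omega_jt)}{\omega+\omega_j}.
$$

In particular $q$ is bounded.

Use $(\theta,\,i_{dq},\,Je^{-J\theta}(q-q_0))$ as coordinates on the relevant part of $S$. By Kronecker's theorem, $Z$ is the image of the five-dimensional torus under the analytic map

$$
(\theta,\phi_1,\dots,\phi_4)\mapsto\Big(\theta,\ \ i_*+\rho\sum_jc(\phi_j),\ \ \frac{i_*}{\omega}+\rho\sum_j\frac{c(\phi_j)}{\omega+\omega_j}\Big).
$$

Its Jacobian is nonsingular at $\phi=(0,0,\pi/2,\pi/2)$, because the $\omega_j$ are distinct. By analyticity it is nonsingular on a dense open set. The image of that set is open in $S$ and dense in $Z$, which is Assumption 3(a). Sums of four unit vectors fill the disc of radius four, which gives $D_\infty$.

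For a continuous function on the torus, the averages over $[t,t+T]$ along the flow converge to its mean as $T\to\infty$, uniformly in $t$. By Lemma 2, the mean of $n_mn_m^\top$ is a positive multiple of the identity. This gives Assumption 3(b).

If $P$ is analytic, $S$ is a connected analytic manifold. A polynomial vanishing on $Z$ then vanishes on $S$. The mean of $G^2$ is therefore a positive definite quadratic form on $\mathcal I_S^\perp$, which gives Assumption 4(b).

*C2.* The nonvanishing function $w$ of Lemma 2 has a continuous, bounded argument on the rectangle $D$. Hence the argument of $n_m=e^{J\theta}w(s)$ changes by at least $\pi$ in every time window of some fixed length. In each such window, $n_m$ is parallel to any given direction at some instant. Moreover, $n_m$ is Lipschitz in time and bounded away from zero. Its component in that direction is therefore bounded away from zero on a subinterval of fixed length, uniformly in the direction and the window. This is PE. $\square$

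## 6. An Example

Consider the unsaturated IPMSM (2) simulated in [6]. It has $\psi_m=0.11$ Wb, $L_d=5.74$ mH, $L_q=8.68$ mH, six pole pairs and a rated torque of $6.2$ N·m. We take the shaft torque to be $\frac32\cdot6\,\tau$, so that the rated value of $\tau$ is about $0.69$.

### 6.1 Two motors with the same records

For this motor,

$$
\tau=A_1\sin\delta-\tfrac12A_2\sin2\delta,\qquad A_1=\frac{\psi_m|\lambda|}{L_d},\quad A_2=|\lambda|^2\Big(\frac1{L_d}-\frac1{L_q}\Big).
$$

Let $0.1\le|\lambda|\le0.125$ and $\tau_M=0.7$. Then $1.9<A_1<2.4$ and $0<A_2<0.93$. For $|\delta|\le\pi/2$ we have $\cos2\delta\le\cos\delta$, and hence

$$
0<\partial\tau/\partial\delta=A_1\cos\delta-A_2\cos2\delta<3.33 .
$$

Also $\tau=\pm A_1$ at $\delta=\pm\pi/2$. So Assumption 1 holds, with $\delta_\tau>0.3$ on $D$.

Take $f(\tau)=-\kappa\tau$ with $\kappa:=(L_q-L_d)/\psi_m^2\approx0.243$. Proposition 1(i) applies. At zero current we have $P=\tau=g=0$. By (6), the incremental inductances of the twist at that point are $L_d$ and $L_q-\kappa\psi_m^2=L_d$.

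Thus an IPMSM with saliency ratio $1.5$ has exactly the same records, over the whole of $D$, as a magnetically nonlinear motor with *no saliency at zero current*. At rated torque their positions differ by about $9.6$ electrical degrees. Without a restriction on the rotor motion, no residual computed from $v$ and $i$ can reveal the difference.

### 6.2 Exponential flux estimation with no parameter

The part of Proposition 2(ii) that concerns $\tilde R$, $\tilde\lambda$ and $\tilde\tau$ uses Assumption 4(a) only to provide a polynomial in $\mathcal I_S$ with nonvanishing gradient. Every motor of the form (2), with $\psi_m>0$, has one of degree four:

$$
G_0=\big(|x|^2-(L_d-L_q)\,i^\top x\big)^2-\psi_m^2|x|^2,\qquad x:=\lambda-L_qi .
$$

Indeed, on $S$ we have $x=r\,c(\theta)$ with $r=\psi_m+(L_d-L_q)\,i^\top c(\theta)$. This gives $G_0=0$ and $c(\theta)^\top\nabla_\lambda G_0=2\psi_mr^2$. Since $\tau=r|\lambda|\sin\delta/L_q$, Assumption 1 forces $r\ne0$.

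Consequently, under Assumptions 2 and 4(b), Version B with $k=2$ estimates the resistance, flux and torque of this motor exponentially fast. It uses none of $R$, $L_d$, $L_q$ and $\psi_m$.

## 7. Concluding Remarks and Future Research

We have determined what the terminals reveal about a lossless, rotationally symmetric PMSM with unknown magnetics, operating below pull-out. Under the stated boundedness and excitation conditions, they determine the resistance, the flux and the torque. In the visited region they determine the position up to one function of torque, and a globally convergent observer attains this limit. The missing function must come from prior knowledge or from the mechanics, and Proposition 3 gives the accuracy that an acceleration bound provides.

The following questions remain open.

- The observer was designed to establish what is possible, and it has not been simulated or tested experimentally. Version B already uses 210 monomials for $k=2$, so smaller realizations are needed.
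- Proposition 2(iii) covers bounded errors in $z$. It does not cover sensor offsets, which make the integrators drift, or departures from the polynomial class.
- Spatial harmonics break the symmetry behind (10), and iron losses break the energy relation behind (5). The ambiguity for such motors is not characterized here.
- The use of the observer in closed loop, with a controller that generates its own excitation, remains to be analyzed.
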